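# Learning Latent Graph Structures without Knowing the Predictor

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph structure learning fits a distribution over latent graphs together with a graph neural network, using input-output data only. Manenti, Zambon and Alippi proved that matching the conditional distribution of the output calibrates the latent distribution, provided that the network is the true one and is injective in the graph. In this paper, we prove calibration when the network is learned as well and the outputs carry additive noise of unknown distribution. For independent edges, the result covers message-passing predictors of any depth that respond to their edges. For dependent edges, it covers deep tanh networks whose first layer is less than twice as wide as the true one, and the factor two is sharp. The calibration error is at most a constant times the square root of the maximum mean discrepancy loss, and joint training attains the rate $\sqrt{\log n/n}$. On bounded-degree graphs with independent edges, a sample size logarithmic in the number of nodes suffices.

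## 1 Introduction

A Graph Neural Network (GNN) computes a prediction $f_\psi(x,A)$ from node features $x$ and a graph $A$. When the graph is random and unobserved, its distribution $P_A^\theta$ is trained along with the weights $\psi$. The learned edge probabilities describe the underlying system only if $P_A^\theta$ is *calibrated*, that is, equal to the true distribution $P_A^*$.

Manenti et al. (2025, Theorem 5.2) gave a guarantee of this kind. Suppose that $f_\psi$ equals the data-generating function $f^*$, and that $A\mapsto f^*(x,A)$ is injective for a set of inputs of positive probability. Then a model with the correct output distribution is calibrated and makes optimal point predictions. In practice, $f^*$ is unknown, and a wrong network might compensate for a wrong graph distribution. Their experiments suggest that joint training succeeds nonetheless, but their theorem does not cover it. Nor does it cover noise, nonzero loss, or finite samples.

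This paper addresses all four points. Our contributions are as follows.

1. We show that the hypothesis $f_\psi=f^*$ cannot simply be deleted, even for standard GNNs [Section 4].
2. We replace it with structural conditions under which every zero of the joint loss is calibrated, under arbitrary additive noise, and we bound the calibration error by the loss [Section 5].
3. We prove that joint training calibrates at the rate $\sqrt{\log n/n}$ [Section 5.1].
4. For sparse graphs on $N$ nodes, we prove that a node-level loss needs only $O(\log N)$ samples [Section 5.2].

Calibration cannot be checked on held-out data, because the graphs are never seen. It is therefore important that the guarantee apply to the model that is actually trained.

## 2 Related Work

**Graph structure learning.** Random latent graphs are trained jointly with a predictor by Kipf et al. (2018) and Franceschi et al. (2019), among others. Identification of a fixed graph together with unknown dynamics has been studied for graph filters (Egilmez et al., 2018) and particle systems (Liu et al., 2026). Pan et al. (2023) point out that a multi-hop filter need not determine its graph. The closest work is that of Manenti et al. (2025), whose framework and loss we use.

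**Identifiability of neural networks.** Fefferman (1994), and in full generality Vlačić & Bölcskei (2021), proved that a reduced tanh network is determined by its function up to signs and relabelling of units. Lemma A.2 is a form of their result. It does not say at which node of a GNN a hidden unit is computed, and our first counterexample exploits this freedom. Reading edges from partial derivatives is familiar from causal discovery (Zheng et al., 2020).

**Mixture models.** Given $x$, the output follows a finite mixture. Kitamura & Laage (2018) identify mixtures of regressions with unknown noise by comparing transforms at different covariate values, and we borrow this idea. Inverse bounds for mixtures go back to Chen (1995), and Wu & Yang (2020) derive such bounds by polynomial interpolation. These results recover components up to their labels. Here the labels are the graphs, so they are what must be recovered. Regression with the maximum mean discrepancy is analyzed by Alquier & Gerber (2024).

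We know of no earlier calibration guarantee for a random latent graph trained jointly with a GNN.

## 3 Problem Formulation

Let $\mathcal A$ be a set of directed graphs on $N$ nodes without self-loops; undirected graphs are the symmetric case. We identify a graph with its edge set and with its adjacency matrix. The pair $(i,j)\in A$ means that $j$ sends messages to $i$, and $A_i=\{j:(i,j)\in A\}$. The system and the model are

$$
\begin{cases}A\sim P_A^*,\quad \varepsilon\sim\nu^*\\ y=f^*(x,A)+\varepsilon\end{cases}
\qquad\qquad
\begin{cases}A\sim P_A^\theta,\quad \varepsilon\sim\nu\\ \hat y=f_\psi(x,A)+\varepsilon,\end{cases}
\tag{1}
$$

where $x\sim P_x^*$, $A$ and $\varepsilon$ are independent, $x\in\mathbb R^{N\times d_{in}}$, $y\in\mathbb R^{N\times d_{out}}$, and $\psi$ ranges over a subset $\Psi$ of a Euclidean space. The noise distributions are arbitrary. The noiseless model is the case $\nu=\nu^*=\delta_0$. The following assumption is in force throughout.

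**Assumption 3.1.** The distribution $P_x^*$ has a density. For every $A$, the maps $x\mapsto f^*(x,A)$ and $(x,\psi)\mapsto f_\psi(x,A)$ are locally Lipschitz.

**Point predictions and calibration.** Write $\omega=(\theta,\psi,\nu)$, and let $P^*_{y|x}$ and $P^\omega_{y|x}$ be the output distributions in (1). Given a loss $\ell$, let $T[Q]$ be a minimizer of $z\mapsto\mathbb E_{y\sim Q}\,\ell(y,z)$. We set

$$
\mathcal L^{point}(\omega)=\mathbb E\,\ell\big(y,T[P^\omega_{y|x}]\big),\qquad
\mathcal L^{cal}(\theta)=\mathrm{TV}(P_A^*,P_A^\theta),
$$

where TV is the total variation distance.

**Output distribution loss.** Training minimizes

$$
\mathcal L^{dist}(\omega)=\mathbb E_x\,\Delta(P^*_{y|x},P^\omega_{y|x}),
$$

where $\Delta\ge0$ vanishes exactly when its arguments agree. In all quantitative statements, $\Delta$ is the squared Maximum Mean Discrepancy (MMD; Gretton et al., 2012) of a kernel $\kappa(y,y')=\int e^{\mathrm i\langle t,y-y'\rangle}s(t)\,dt$. Here $s$ is an even probability density that has a finite second moment and is bounded away from zero on bounded sets. The Gaussian and rational quadratic kernels qualify. In terms of characteristic functions,

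$$
\mathrm{MMD}^2(Q_1,Q_2)=\int|\hat Q_1(t)-\hat Q_2(t)|^2s(t)\,dt. \tag{2}
$$

**Responsive predictors.** For a predictor $f$, let

$$G_f(x,A)=\{(i,j): i\ne j,\ \partial f_i(x,A)/\partial x_j\neq0\}.$$

Let $\bar A$ be the set of pairs $(i,j)$, $i\ne j$, such that $A$ has a directed path from $j$ to $i$. We call $f$ *responsive at $x$* if, for every $A\in\mathcal A$, the map $f(\cdot,A)$ is differentiable at $x$ and

$$A\subseteq G_f(x,A)\subseteq\bar A .$$

The second inclusion is automatic for message passing of any depth. The first says that no edge is ignored. We call $f$ *one-hop at $x$* if, moreover, $G_f(x,A)=A$ for every $A$.

**Tanh GNNs.** These are the networks of Morris et al. (2019) with tanh activation. Starting from $h_i^0=x_i$, they compute

$$
u^l_{ik}=\langle w_k^l,h_i^{l-1}\rangle+\sum_{j\in A_i}\langle v_k^l,h_j^{l-1}\rangle+b_k^l,\qquad h^l_{ik}=\tanh u^l_{ik}, \tag{3}
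$$

for $l=1,\dots,L$ and $k=1,\dots,d_l$, and output $f_i=Rh_i^L+c$. We call the network *regular* if

- (R1) in each layer, the $4d_l$ vectors $\pm w^l_k,\pm v^l_k$ are distinct;
- (R2) no entry of $R$ or of any $w_k^l$ is zero.

Almost all weights are regular.

## 4 Limitations of Joint Optimization

We first show that some structure is needed once $\psi$ is learned.

**Proposition 4.1.** *Let $N=3$, with no noise. In each of the following situations, there is an example with $\mathcal L^{dist}=0$ and $\mathcal L^{cal}>0$.*

1. *The predictors $f^*$ and $f_\psi$ are regular, responsive tanh GNNs with the same architecture, $A\mapsto f^*(x,A)$ is injective for almost every $x$, and both graph distributions are point masses.*
2. *Both predictors are tanh GNNs, $f^*$ is regular, the first-layer widths satisfy $d_1=2d_1^*$, and under $P_A^*$ some node has in-degree two with positive probability.*
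3. *Both predictors are responsive everywhere, and both graph distributions have full support.*

The proof is in Appendix A.1. The first example meets every hypothesis of the theorem of Manenti et al. (2025) other than $f_\psi=f^*$.

## 5 Joint Optimization: Calibration without an Oracle

A graph distribution has *independent dyads* if the pairs $(A_{ij},A_{ji})$, $i<j$, are independent. This includes independent directed edges and independent undirected edges.

**Assumption 5.1.** One of the following holds.

- **(a)** $P_A^*$ and all $P_A^\theta$ have independent dyads, and $P_A^*(A=\emptyset)>0$. For each $\psi\in\Psi$, there is a set of inputs of positive probability on which $f^*$ and $f_\psi$ are both responsive.
- **(b)** For each $\psi\in\Psi$, there is a set of inputs of positive probability on which $f^*$ and $f_\psi$ are both one-hop.
- **(c)** $f^*$ is a regular tanh GNN, and the $f_\psi$ are tanh GNNs with $d_1<2d_1^*$. With positive $P_A^*$-probability, some node has in-degree at least two.
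- **(d)** $f^*$ is a regular tanh GNN, and the $f_\psi$ are tanh GNNs of any size. With $P_A^*$-probability one, every node has in-degree at least two.

**Theorem 5.2.** *Under Assumption 5.1, for every $\theta$, every $\psi\in\Psi$ and every noise distribution $\nu$,*

$$
\mathcal L^{dist}(\theta,\psi,\nu)=0\implies
\begin{cases}\mathcal L^{point}(\theta,\psi,\nu)\text{ is minimal}\\ \mathcal L^{cal}(\theta)=0.\end{cases}
$$

*If $\Psi$ is compact and $\Delta=\mathrm{MMD}^2$, there is a constant $C$, independent of $\theta$, $\psi$ and $\nu$, such that*

$$
\mathcal L^{cal}(\theta)\le C\sqrt{\mathcal L^{dist}(\theta,\psi,\nu)}. \tag{4}
$$

The proof, in Appendices A.2–A.4, has two parts. First, the loss controls the distribution of the random Jacobian $\partial f(x,A)/\partial x$, whatever the noise. Second, under each of (a)–(d), that distribution determines the distribution of the graph.

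Case (a) prescribes no architecture. For independent edges, its condition on $P_A^*$ says only that all $\theta^*_{ij}<1$. Injectivity is not required: the predictor $\bar Ax$ is responsive, although it takes the same value on all strongly connected graphs.

Responsiveness is also typical. Consider (3) with any analytic activation of positive derivative. With positive weights, the output at $i$ has a nonzero derivative with respect to every node within $L$ hops. By analyticity, the weights for which this holds at almost every $x$ form an open set of full measure. The predictor used in the experiments of Manenti et al. (2025),

$$\tanh\big(Ax\psi_1+\mathbf 1[A^2\ne0]\,x\psi_2\big), \tag{5}$$

is responsive everywhere when $\psi_1\ne0$ and $\psi_1+\psi_2\neq0$, as is the case for their weights. If self-loops are allowed, the proof of (a) applies unchanged to the off-diagonal part of $A$.

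Cases (b)–(d) allow any dependence between edges. In (c) and (d), the learned weights are unrestricted, and so are the depth of the model and the widths of its later layers. Case (d) includes graphs in which each node draws $k\ge2$ neighbors.

Proposition 4.1 limits how far these conditions can be relaxed. By part 1, neither $P_A^*(A=\emptyset)>0$ in (a) nor the degree condition in (c) can be dropped. By part 2, the width threshold in (c) is sharp. By part 3, independence cannot be dropped from (a).

### 5.1 Finite-Sample Calibration

Given $n\ge2$ independent pairs $(x^{(m)},y^{(m)})$ from the system, consider

$$
\widehat{\mathcal L}(\omega)=\frac1n\sum_{m=1}^n\Big(\mathbb E\,\kappa(\hat y,\hat y')-2\,\mathbb E\,\kappa(y^{(m)},\hat y)\Big), \tag{6}
$$

where $\hat y,\hat y'$ are independent model outputs at $x^{(m)}$. This is the training loss of Manenti et al. (2025), averaged over the model's own sampling. We now use a parametric noise family $\{\nu_\eta:\eta\in H\}$ and write $\omega=(\theta,\psi,\eta)$.

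**Assumption 5.3.** The parameter set $\Theta\times\Psi\times H$ is a compact subset of a Euclidean space and contains parameters $\omega^*$ of the system. The map $\theta\mapsto P_A^\theta$ is Lipschitz in total variation, and $\eta\mapsto\nu_\eta$ is Lipschitz in the Wasserstein distance $W_1$. The maps $\psi\mapsto f_\psi(x,A)$ have a Lipschitz constant that is integrable under $P_x^*$.

For (3) and (5), the last condition holds whenever $\mathbb E\|x\|<\infty$.

**Theorem 5.4.** *Under Assumptions 5.1 and 5.3, there is a constant $C$ such that, for all $n\geq 2$ and $\delta\in(0,1)$, with probability at least $1-\delta$ every minimizer $\hat\omega$ of (6) satisfies*

$$\mathcal L^{cal}(\hat\theta)\le C\sqrt{\frac{\log(n/\delta)}{n}}.$$

The proof is in Appendix A.5. It does not require $\psi$ or $\eta$ to be identifiable. The rate is optimal up to the logarithm, since estimating a single edge probability incurs an error of order $n^{-1/2}$ even when the graphs are observed.

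### 5.2 Large Sparse Graphs

The constants above depend on $N$. For sparse graphs, this dependence can be removed. Let $\mathcal L_i$ and $\widehat{\mathcal L}_i$ be the population and empirical MMD losses computed from the output of node $i$ alone, with a fixed kernel on $\mathbb R^{d_{out}}$.

Fix $D\ge1$, $r\ge2$ and $\bar\theta<1$. Let directed edges be independent with probabilities $\theta\in\Theta_N$. Here $\Theta_N$ consists of the matrices with zero diagonal, entries in $[0,\bar\theta]$, and at most $D$ nonzero entries in each row and column. The positions of these entries are unknown.

**Assumption 5.5.** Assumption 5.3 holds for each $N$, with $\Theta=\Theta_N$ and with $\nu_\eta$ now denoting the marginal noise distribution at each node. The objects $\Psi,\{\nu_\eta\},\psi^*,\eta^*$ do not depend on $N$. Node features are i.i.d. with a fixed density. For every $\psi\in\Psi$:

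1. $f_\psi$ is defined on all graphs of all sizes and commutes with relabelling of the nodes.
2. Its output at $i$ is unchanged on passing to an induced subgraph that contains every node with a path of length at most $r$ to $i$.
3. For almost every $x$, $G_{f_\psi}(x,A)$ contains every $(i,j)$, $i\neq j$, with a path of length at most two from $j$ to $i$.

Conditions 1–3 hold for (5) when $\psi_1$, $\psi_2$ and $\psi_1+\psi_2$ are nonzero. They hold for (3) with $L=r\ge2$ on an open set of weights of full measure.

**Theorem 5.6.** *Under Assumption 5.5, there is a constant $C$, independent of $N$, $n$, $\delta$ and $\theta^*$, such that with probability at least $1-\delta$ every minimizer of $\sum_i\widehat{\mathcal L}_i$ satisfies*

$$\frac1N\sum_{i,j}(\hat\theta_{ij}-\theta^*_{ij})^2\le C\,\frac{\log(Nn/\delta)}{n}.$$

The proof is in Appendix A.6. The sum is divided by $N$, not $N^2$, so the many absent edges do not dilute the error.

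## 6 Conclusions

Matching output distributions calibrates a latent graph even when the predictor and the noise are learned with it. Independent edges permit general responsive predictors, and tanh GNNs permit general dependence between edges. Our results use an input density and structural conditions on the predictor, neither of which is needed when $f^*$ is known. The constants come from compactness and are not explicit. The finite-sample bounds concern global minimizers, and we leave open whether gradient methods find them.

## A Proofs

### A.1 Zero joint loss does not always imply calibration

*Proof of Proposition 4.1.* Let $\mathcal A$ contain all graphs on three nodes. Features are scalar and biases are zero.

**Part 1.** Let $S$ be the permutation matrix of a directed 3-cycle. Let $f^*$ have three layers $h^l=\tanh(h^{l-1}+2Ah^{l-1})$, and let $f_\psi$ have three layers $\tilde h^l=\tanh(2\tilde h^{l-1}+A\tilde h^{l-1})$. Each network outputs its last layer. Both are regular, and both are responsive because their weights are positive.

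Run the first on $S$ and the second on $S^{-1}$. Since tanh commutes with permutations, induction gives $\tilde h^l=S^{-l}h^l$. Hence $f_\psi(\cdot,S^{-1})=f^*(\cdot,S)$, and we take $P_A^*=\delta_S$ and $P_A^\theta=\delta_{S^{-1}}$.

For injectivity, apply Proposition A.3(ii) below with both networks equal to $f^*$ and with $A^0=B^0$ complete. It shows that distinct graphs give distinct functions $f^*(\cdot,A)$. These functions are analytic, so they differ almost everywhere.

**Part 2.** Let $g_{w,v}$ have four layers $h^l=\tanh(wh^{l-1}+vAh^{l-1})$ and output $h^4$. Put $f^*=g_{1,2}$. Define $g^\sharp_{w,v}$ with the same first layer $h^1$, followed by

$$
\begin{aligned}
p^2&=\tanh(wh^1+vAh^1), & q^2&=\tanh(vh^1+wAh^1),\\
p^l&=\tanh\big(A(wq^{l-1}+vp^{l-1})\big), & q^l&=\tanh\big(A(wp^{l-1}+vq^{l-1})\big),\qquad l=3,4,
\end{aligned}
$$

and with output $p^4$. Consider $A^0=\{(1,2),(1,3)\}$ and $B=\{(1,2),(2,1)\}$.

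On $A^0$, both $p^3$ and $q^3$ vanish at nodes 2 and 3, so $g^\sharp_{w,v}=0$. On $B$, induction gives $p^l=h^l$ and $q^l=Bh^l$ at nodes 1 and 2. Thus $g^\sharp_{w,v}=g_{w,v}$ at those nodes, while $g^\sharp_{w,v}=0$ at node 3.

The function $f_\psi=g_{1,2}-g^\sharp_{1,2}+g^\sharp_{1,0}$ is a tanh GNN with two first-layer channels. By the above, $f_\psi(\cdot,A^0)=f^*(\cdot,A^0)$ and $f_\psi(\cdot,B)=f^*(\cdot,\emptyset)$. Take $P_A^*=\frac12(\delta_{A^0}+\delta_\emptyset)$ and $P_A^\theta=\frac12(\delta_{A^0}+\delta_B)$.

**Part 3.** Take $f^*$ from part 1. Let $\pi$ exchange $S$ and $S^{-1}$ and fix all other graphs. For both cycles, $G_{f^*}(x,A)$ and $\bar A$ are complete, so $f_\psi(x,A)=f^*(x,\pi A)$ is responsive. Take $P_A^*$ with full support and different masses on the two cycles, and let $P_A^\theta$ be its image under $\pi$. ∎

### A.2 The loss controls the distribution of the Jacobian

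Write $J^*(x,A)$ and $J_\psi(x,A)$ for the Jacobians of $f^*$ and $f_\psi$ in $x$. For $A\sim P_A^*$ and $B\sim P_A^\theta$, define

$$\epsilon(x_0,\psi_0;\theta)=\mathrm{TV}\big(\operatorname{Law}J^*(x_0,A),\ \operatorname{Law}J_{\psi_0}(x_0,B)\big).$$

The next lemma uses only Assumption 3.1 and holds for outputs in any Euclidean space. The Jacobian is frozen at $\psi_0$, while the loss is evaluated at a nearby $\psi$.

**Lemma A.1.** *Let $\Delta=\mathrm{MMD}^2$ and fix $\psi_0$. For $P_x^*$-almost every $x_0$, there are a neighborhood $U$ of $\psi_0$ and a constant $C$ such that*

$$\epsilon(x_0,\psi_0;\theta)\le C\sqrt{\mathcal L^{dist}(\theta,\psi,\nu)}\qquad\text{for all }\psi\in U.$$

*The exceptional set, $U$ and $C$ do not depend on $P_A^*$, $P_A^\theta$ or $\nu$.*

*Proof.* **Step 1: eliminating the noise.** Let $\varphi^*_x$ and $\varphi_x$ be the characteristic functions of $f^*(x,A)$ and $f_\psi(x,B)$. Put $e_x=\hat\nu^*\varphi_x^*-\hat\nu\varphi_x$. For a pair of inputs $\xi=(x,x')$, put

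$$F_\xi=\varphi^*_x\varphi_{x'}-\varphi_x\varphi^*_{x'}.$$

The terms containing $\hat\nu$ cancel in the identity

$$e_x\varphi_{x'}-e_{x'}\varphi_x=\hat\nu^*F_\xi .$$

Choose $\rho,s_0>0$ such that $|\hat\nu^*(t)|\ge1/2$ and $s(t)\ge s_0$ for $\|t\|\le\rho$. On this ball, $|F_\xi|\le2(|e_x|+|e_{x'}|)$. For $\xi\sim P_x^*\otimes P_x^*$, formula (2) therefore gives

$$\mathbb E_\xi\int_{\|t\|\le\rho}|F_\xi(t)|^2dt\le\frac{16}{s_0}\,\mathcal L^{dist}(\theta,\psi,\nu). \tag{7}$$

**Step 2: labelling the atoms.** We have $F_\xi(t)=\sum_a m_ae^{\mathrm i\langle t,z_a(\xi,\psi)\rangle}$, a sum of $K=2|\mathcal A|^2$ terms. Each pair $(A,B)$ contributes two terms, which we label as follows.

| position $z_a(\xi,\psi)$ | mass $m_a$ | label |
|---|---|---|
| $f^*(x,A)+f_\psi(x',B)$ | $P_A^*(A)P_A^\theta(B)$ | $J^*(x_0,A)$ |
| $f_\psi(x,B)+f^*(x',A)$ | $-P_A^*(A)P_A^\theta(B)$ | $J_{\psi_0}(x_0,B)$ |

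A locally Lipschitz map is differentiable almost everywhere, and its derivative vanishes almost everywhere on its zero set (Evans & Gariepy, 1992, Section 3.1). Hence, at almost every $\xi_0$, all maps $z_a(\cdot,\psi_0)$ are differentiable, and any two with the same value have the same derivative. By Fubini's theorem, for $P_x^*$-almost every $x_0$ there is such a point $\xi_0=(x_0,x_0')$ in the support of $P_x^*\otimes P_x^*$.

The label of $a$ is the derivative of $z_a(\cdot,\psi_0)$ in $x$ at $\xi_0$. So terms with different labels have different positions at $(\xi_0,\psi_0)$.

Put $\zeta_a=e^{\mathrm i\langle t,z_a(\xi,\psi)\rangle}$. Choose $t_0$ small and not orthogonal to any nonzero difference of these positions. Then the $\zeta_a$ with different labels are distinct at $(\xi_0,t_0,\psi_0)$. By continuity, there are $\gamma\in(0,1)$ and neighborhoods $O\ni\xi_0$, $W\ni t_0$ and $U\ni\psi_0$ on which they stay at distance at least $\gamma$. We may take $W\subseteq\{\|t\|\le\rho/K^2\}$. None of these choices involves the masses or $\nu$.

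**Step 3: interpolation.** Fix a set $\mathcal J$ of labels, and let $I$ be the set of terms whose label is in $\mathcal J$. For $(\xi,t,\psi)\in O\times W\times U$, define

$$Q(\zeta)=1-\prod_{a\in I}\Big(1-\prod_{b\notin I}\frac{\zeta-\zeta_b}{\zeta_a-\zeta_b}\Big)=\sum_{k=0}^{K^2}Q_k\zeta^k.$$

Then $Q(\zeta_a)=1$ for $a\in I$ and $Q(\zeta_b)=0$ for $b\notin I$. Moreover, $\sum_k|Q_k|\le M:=1+(1+(2/\gamma)^K)^K$. Since $F_\xi(0)=0$,

$$\Big|\sum_{a\in I}m_a\Big|^2=\Big|\sum_{k=1}^{K^2}Q_kF_\xi(kt)\Big|^2\le M^2\sum_{k=1}^{K^2}|F_\xi(kt)|^2 .$$

The left side does not depend on $(\xi,t)$. Integrate over $O\times W$, substitute $t\mapsto kt$ in each term, and use (7). This gives

$$\Big|\sum_{a\in I}m_a\Big|^2\le\frac{16M^2K^2}{s_0\,\mathbb P(\xi\in O)\operatorname{vol}(W)}\,\mathcal L^{dist}(\theta,\psi,\nu).$$

Finally, $\sum_{a\in I}m_a=\mathbb P(J^*(x_0,A)\in\mathcal J)-\mathbb P(J_{\psi_0}(x_0,B)\in\mathcal J)$. Maximizing over $\mathcal J$ proves the lemma. ∎

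### A.3 The function of a regular GNN determines its graph

Let $\mathcal T$ be the smallest vector space of functions on $\mathbb R^m$ that contains the affine functions and is closed under $u\mapsto\tanh u$. The following lemma is essentially the null-net property of tanh, due to Vlačić & Bölcskei (2021). We include a proof of the form we need.

**Lemma A.2.** *Let $u_1,\dots,u_q\in\mathcal T$ be nonconstant and distinct up to sign. If $\alpha$ is affine and $\alpha+\sum_a\gamma_a\tanh u_a=0$, then all $\gamma_a=0$ and $\alpha=0$.*

*Proof.* We use the following case of Ax (1971, Theorem 3). If real-analytic functions $g_1,\dots,g_p$ on $\mathbb R^m$ are $\mathbb Q$-linearly independent modulo constants, then

$$\operatorname{trdeg}_{\mathbb R}\mathbb R(g_1,\dots,g_p,e^{g_1},\dots,e^{g_p})\ge p+\operatorname{rank}(\partial g_j/\partial x_k),$$

where the rank is the generic rank.

Choose a finite set $\mathcal U\subset\mathcal T$ containing the coordinates and the $u_a$, such that each member is an affine function plus a linear combination of $\{\tanh u:u\in\mathcal U\}$. The additive group generated by $\mathcal U$ modulo constants is finitely generated and torsion-free. It therefore has a basis $g_1,\dots,g_p$ consisting of integer combinations of members of $\mathcal U$.

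Every $u\in\mathcal U$ equals $\langle n_u,g\rangle+c_u$ with $n_u\in\mathbb Z^p$. Hence $\tanh u\in\mathbb R(e^g)$, and so $g_j\in\mathbb R(x,e^g)$. The Jacobian of $g$ has rank $m$, because the coordinates belong to $\mathcal U$. By Ax's theorem, the $m+p$ functions $x_k,e^{g_j}$ are algebraically independent.

The assumed relation is rational in these functions, so it persists when $g$ is replaced by a free variable:

$$\alpha(x)+\sum_a\gamma_a\tanh(\langle n_a,z\rangle+c_a)=0\qquad\text{for all }x,z.$$

Fix $x$ and put $z=\tau z_0$, where $z_0$ has rationally independent entries. After changing signs, the slopes $\lambda_a=\langle n_a,z_0\rangle$ are positive and the pairs $(\lambda_a,c_a)$ are distinct. The identity extends meromorphically in $\tau$.

If some $\gamma_a\ne0$, choose such an $a$ with the largest $\lambda_a$. Its term has a pole at $\tau=(-c_a+\mathrm i\pi/2)/\lambda_a$. Terms with a smaller slope have no pole this close to the real axis. Other terms with the same slope have poles with a different real part. So the pole does not cancel, which is a contradiction. ∎

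Let $f^*$ be a regular tanh GNN and $f$ any tanh GNN. Write $A\approx B$ if $f^*(\cdot,A)-f(\cdot,B)$ is constant.

**Proposition A.3.**

*(i) If $A\approx B$ and $|A_i|\ge2$, then $B_i=A_i$.*

*(ii) Suppose that $d_1<2d_1^*$, and that $A^0\approx B^0$ for some pair in which $A^0$ has a node of in-degree at least two. Then $A\approx B$ implies $A=B$, for all graphs $A,B$.*

*Proof.* Let $A\approx B$. Starred quantities belong to $f^*$ run on $A$, and unstarred ones to $f$ run on $B$. Units of layer 0 are input coordinates.

**Step 1: in each layer, the true units and the constant 1 are linearly independent.** This is clear for layer 0. Assume it for layer $l-1$. The coefficient vector of $h_i^{*,l-1}$ in $u^{*l}_{ik}$ is $w_k^{*l}$. In any other pre-activation of layer $l$, it is $0$, some $v^{*l}_{k'}$, or some $w^{*l}_{k'}$ with $k'\neq k$. By (R1), the pre-activations of layer $l$ are nonconstant and distinct up to sign. Lemma A.2 completes the induction.

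**Step 2: descent to the first layer.** Suppose that a nonconstant affine combination of the true units of layer $l\ge1$ equals an affine combination of the model units of layer $l'$. Absorb constant model units into the constant term, and merge units that agree up to sign. Lemma A.2 then shows that $l'\ge1$, and that every true unit with a nonzero coefficient equals a model unit of layer $l'$ up to sign. As tanh is odd and injective, their pre-activations also agree up to sign.

By (R2), every true unit of the last layer appears in an output coordinate, and every earlier one appears in a pre-activation of the next layer. We can therefore apply the preceding observation repeatedly, starting from the outputs. It follows that each $u^{*1}_{ik}$ equals, up to sign, a model pre-activation. Since $u^{*1}_{ik}$ is affine and nonconstant, Lemma A.2 places that pre-activation in layer 1.

Drop the layer index, and let $\mathcal C=\{\pm(w_{k'},v_{k'}):k'\le d_1\}$. We have shown that for every $(i,k)$ there are a node $i'$ and a pair $(w,v)\in\mathcal C$ such that, for all $x$,

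$$\langle w_k^*,x_i\rangle+\sum_{j\in A_i}\langle v_k^*,x_j\rangle=\langle w,x_{i'}\rangle+\sum_{j\in B_{i'}}\langle v,x_j\rangle. \tag{8}$$

**Step 3: comparing coefficients.** The vectors $w_k^*$ and $v_k^*$ are distinct and nonzero, and there are no self-loops. Equation (8) leaves three cases.

- If $|A_i|\ge2$, the repeated coefficient $v_k^*$ must be $v$. Then $(w,v)=(w_k^*,v_k^*)$, $i'=i$ and $B_i=A_i$. This proves (i).
- If $|A_i|=1$, then $\{w,v\}=\{w_k^*,v_k^*\}$. Either $(w,v)=(v_k^*,w_k^*)$, or $i'=i$ and $B_i=A_i$.
- If $A_i=\emptyset$ and $i'\ne i$, then $(w,v)=(0,w_k^*)$. If $A_i=\emptyset$ and $i'=i$, then either $(w,v)=(w_k^*,0)$ or $B_i=\emptyset$.

For (ii), the first case applied to $(A^0,B^0)$ shows that $\mathcal C$ contains $(w_k^*,v_k^*)$ for every $k\le d_1^*$. Suppose that $A\approx B$ and $A_i\ne B_i$ for some $i$. Then, for every $k$, the set $\mathcal C$ also contains one of $(v_k^*,w_k^*)$, $(0,w_k^*)$ and $(w_k^*,0)$. By (R1), the resulting $2d_1^*$ pairs are distinct up to sign. Hence $d_1\ge2d_1^*$, a contradiction. ∎

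### A.4 A small joint loss guarantees calibration

*Proof of Theorem 5.2.* We first prove (4). Fix $\psi_0\in\Psi$. We will find a point $x_0$ at which Lemma A.1 applies and a constant $c$ such that

$$\mathcal L^{cal}(\theta)\le c\,\epsilon\quad\text{for all }\theta,\qquad\text{where }\epsilon=\epsilon(x_0,\psi_0;\theta). \tag{9}$$

The lemma then gives (4) on a neighborhood of $\psi_0$, and finitely many such neighborhoods cover $\Psi$.

**Case (a).** Choose $x_0$ at which the lemma applies and both predictors are responsive. Let $e=\{(i,j),(j,i)\}$ be a dyad, and let $f$ be either predictor.

If $A\subseteq e$, then $\bar A=A$, so $G_f(x_0,A)=A$. Conversely, $G_f(x_0,A)\subseteq e$ implies $A\subseteq e$. Thus, for $F\subseteq e$, we have $G_f(x_0,A)=F$ exactly when $A=F$. Since $G_f$ is the off-diagonal block support of the Jacobian,

$$|P_A^\theta(\mathcal F)-P_A^*(\mathcal F)|\le\epsilon\qquad\text{for all events }\mathcal F\subseteq\mathcal E:=\{A:A\subseteq e\}.$$

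Put $p_0=P_A^*(A=\emptyset)$, so that $P_A^*(\mathcal E)\ge p_0$. If $\epsilon<p_0$, then $P_A^\theta(\mathcal E)>0$ and

$$\left|\frac{P_A^\theta(\mathcal F)}{P_A^\theta(\mathcal E)}-\frac{P_A^*(\mathcal F)}{P_A^*(\mathcal E)}\right|\le\frac{2\epsilon}{p_0}.$$

By independence, the conditional distribution of $A$ given $\mathcal E$ is the marginal distribution of $A\cap e$. Total variation is subadditive over products, so $\mathcal L^{cal}\le N^2\epsilon/p_0$. If $\epsilon\ge p_0$, this bound is trivial.

**Case (b).** Choose $x_0$ at which the lemma applies and both predictors are one-hop. For both, the graph is the off-diagonal block support of the Jacobian. Hence $\mathcal L^{cal}\le\epsilon$.

**Cases (c) and (d).** Use the relation $\approx$ with $f=f_{\psi_0}$. The Jacobians are analytic in $x$, so any two that are not identical differ almost everywhere. We can therefore choose $x_0$ at which the lemma applies and

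$$J^*(x_0,A)=J_{\psi_0}(x_0,B)\implies A\approx B.$$

Suppose first that

$$A\approx B\ \text{ and }\ P_A^*(A)>0\implies A=B. \tag{10}$$

Let $\mathcal S=\{A:P_A^*(A)>P_A^\theta(A)\}$ and $\mathcal J=\{J^*(x_0,A):A\in\mathcal S\}$. By (10), $J_{\psi_0}(x_0,B)\in\mathcal J$ implies $B\in\mathcal S$. Therefore

$$P_A^*(\mathcal S)\le\mathbb P\big(J^*(x_0,A)\in\mathcal J\big)\le P_A^\theta(\mathcal S)+\epsilon,$$

which gives $\mathcal L^{cal}\le\epsilon$.

In case (d), Proposition A.3(i) gives (10). In case (c), fix a graph $A^0$ with $P_A^*(A^0)>0$ and a node of in-degree at least two. If $A^0\approx B^0$ for some $B^0\in\mathcal A$, Proposition A.3(ii) gives (10). Otherwise, no model Jacobian equals $J^*(x_0,A^0)$. Then $\epsilon\ge P_A^*(A^0)$, and (9) holds with $c=1/P_A^*(A^0)$. This completes the proof of (4).

**Zero loss.** If $\mathcal L^{dist}(\omega)=0$ for any admissible $\Delta$, then $P^\omega_{y|x}=P^*_{y|x}$ for $P_x^*$-almost every $x$. By the definition of $T$, the loss $\mathcal L^{point}$ is minimal. The MMD loss also vanishes, so (4), applied to the compact set $\{\psi\}$, gives $\mathcal L^{cal}(\theta)=0$. ∎

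### A.5 Minimizing the empirical loss guarantees calibration

Let $\mathcal H$ be the reproducing kernel Hilbert space of $\kappa$, and put $k_y=\kappa(y,\cdot)$, so that $\|k_y\|=1$. Let $\mu^*(x)$ and $\mu_\omega(x)$ be the means of $k_y$ under $P^*_{y|x}$ and $P^\omega_{y|x}$. Then $\mathcal L^{dist}(\omega)=\mathbb E\|\mu_\omega(x)-\mu^*(x)\|^2$. Define

$$Z_\omega=\|\mu_\omega(x)-k_y\|^2-\|\mu^*(x)-k_y\|^2,$$

and let $\bar Z_\omega$ be its sample mean. The next lemma is a standard least-squares estimate. It does not require $\mu^*$ to belong to the model class.

**Lemma A.4.** *Let $\Omega\subseteq[-b,b]^p$, and suppose that $\|\mu_\omega(x)-\mu_{\omega'}(x)\|\le\Lambda(x)\|\omega-\omega'\|$ with $\mathbb E\Lambda\le\bar\Lambda$. With probability at least $1-\delta$,*

$$\mathcal L^{dist}(\omega)\le2\bar Z_\omega+C\,\frac{\log(n/\delta)}n\qquad\text{for all }\omega\in\Omega,$$

*where $C$ depends only on $p$, $b$ and $\bar\Lambda$.*

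*Proof.* Write $\mathcal L=\mathcal L^{dist}(\omega)$. We have $\mathbb EZ_\omega=\mathcal L$ and $|Z_\omega|\le4$. Also $|Z_\omega|\le4\|\mu_\omega(x)-\mu^*(x)\|$, so $\mathbb EZ_\omega^2\le16\mathcal L$. By Bernstein's inequality, with probability at least $1-e^{-\tau}$,

$$\mathcal L-\bar Z_\omega\le\sqrt{\frac{32\mathcal L\tau}n}+\frac{16\tau}{3n}\le\frac{\mathcal L}2+\frac{22\tau}n .$$

Take a $(\delta/n)$-net of $\Omega$ with at most $(C'n/\delta)^p$ points. By a union bound, the inequality holds on the whole net with $\tau=O(\log(n/\delta))$, with probability at least $1-\delta/2$.

By Markov's inequality, the sample mean of $\Lambda$ is at most $2\bar\Lambda/\delta$ with probability at least $1-\delta/2$. Since $Z_\omega$ is $4\Lambda(x)$-Lipschitz in $\omega$, moving to the nearest point of the net then changes $\bar Z_\omega$ and $\mathcal L$ by at most $8\bar\Lambda/n$ each. ∎

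*Proof of Theorem 5.4.* The map $y\mapsto k_y$ is Lipschitz with constant $c_\kappa=(\int\|t\|^2s(t)\,dt)^{1/2}$. Hence

$$\|\mu_\omega(x)-\mu_{\omega'}(x)\|\le2\,\mathrm{TV}(P_A^\theta,P_A^{\theta'})+c_\kappa\max_A\|f_\psi(x,A)-f_{\psi'}(x,A)\|+c_\kappa W_1(\nu_\eta,\nu_{\eta'}). \tag{11}$$

By Assumption 5.3, Lemma A.4 applies. Expanding the squares gives $\bar Z_{\hat\omega}=\widehat{\mathcal L}(\hat\omega)-\widehat{\mathcal L}(\omega^*)\le0$. Thus $\mathcal L^{dist}(\hat\omega)\le C\log(n/\delta)/n$, and (4) completes the proof. ∎

### A.6 Logarithmically many samples suffice on sparse graphs

*Proof of Theorem 5.6.* Constants below do not depend on $N$, $\theta$ or $\theta^*$. Let $V_i(\theta)$ consist of $i$ and all nodes with a path of length at most $r$ to $i$ in the support of $\theta$. Then $|V_i(\theta)|\le M:=(D+1)^r$.

**Step 1: the node-level loss controls two local probabilities.** Let $\Gamma_i=\{j:(i,j)\in G_{f_\psi}(x,A)\}$. This set is determined by the Jacobian of the output at $i$. By conditions 2 and 3 of Assumption 5.5, for every $\psi$ and almost every $x$,

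$$\Gamma_i=\emptyset\iff A_i=\emptyset,\qquad\Gamma_i=\{j\}\iff A_i=\{j\}\text{ and }A_j\subseteq\{i\}.$$

Put $o_{ij}=\theta_{ij}/(1-\theta_{ij})$. The probabilities of these two events are

$$q_i=\prod_j(1-\theta_{ij}),\qquad p_{ij}=q_iq_j\beta_{ij},\qquad\text{where }\beta_{ij}=o_{ij}(1+o_{ji}).$$

For both the system and the model, the output at $i$ and these events are determined on the node set $V_i(\theta)\cup V_i(\theta^*)$. After relabelling, this is a problem on at most $2M$ nodes, with i.i.d. features and with the output read at node 1.

Apply Lemma A.1 to each of these finitely many sizes, and cover $\Psi$ by finitely many of the resulting neighborhoods. The constants of the lemma do not depend on the two graph distributions. We obtain, uniformly in $\omega$, $i$ and $j$,

$$|q_i-q_i^*|+|p_{ij}-p_{ij}^*|\le C\sqrt{\mathcal L_i(\omega)}.$$

For $j$ outside the node set, this uses $p_{ij}=p_{ij}^*=0$.

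**Step 2: solving for the edge probabilities.** All $q_i$ and $q_i^*$ are at least $(1-\bar\theta)^D$, so

$$|\beta_{ij}-\beta^*_{ij}|\le C\big(\sqrt{\mathcal L_i}+\sqrt{\mathcal L_j}\big).$$

Put $a=o_{ij}-o^*_{ij}$ and $a'=o_{ji}-o^*_{ji}$. If $aa'\ge0$, then $|a|\le|\beta_{ij}-\beta^*_{ij}|$, because $\beta_{ij}=o_{ij}+o_{ij}o_{ji}$ and all odds are nonnegative. If $aa'<0$, the identity $\beta_{ij}-\beta_{ji}=o_{ij}-o_{ji}$ gives

$$|a|\le|a-a'|\le|\beta_{ij}-\beta_{ij}^*|+|\beta_{ji}-\beta_{ji}^*|.$$

Since $|\theta_{ij}-\theta^*_{ij}|\le|a|$, in both cases $(\theta_{ij}-\theta^*_{ij})^2\le C(\mathcal L_i+\mathcal L_j)$. Each node belongs to at most $4D$ pairs in the union of the supports of $\theta$ and $\theta^*$. Summing over that union gives

$$\sum_{i,j}(\theta_{ij}-\theta^*_{ij})^2\le C\sum_i\mathcal L_i(\omega). \tag{12}$$

**Step 3: concentration.** For each node $i$ and each set $V\ni i$ with $|V|\le M$, consider the outputs at $i$ of all independent-edge models on the node set $V$. There are at most $N^{M+1}$ such classes. Their parameter dimensions are bounded, and by (11) they satisfy the hypothesis of Lemma A.4 with common constants.

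Apply that lemma to each class with $\delta/N^{M+1}$ in place of $\delta$. For every $\omega$, the model output at $i$ belongs to the class with $V=V_i(\theta)$. Hence, with probability at least $1-\delta$, for all $i$ and $\omega$,

$$\mathcal L_i(\omega)\le2\big(\widehat{\mathcal L}_i(\omega)-\widehat{\mathcal L}_i(\omega^*)\big)+C\,\frac{\log(Nn/\delta)}n .$$

Sum over $i$ at a minimizer $\hat\omega$. The empirical differences have a nonpositive sum, so (12) gives the claim. ∎
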